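# Sharp rates for ultrahigh dimensional precision matrix estimation via refitted cross validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the spectral norm error of the refitted cross validation (RCV) estimator of a $p\times p$ precision matrix whose Cholesky factor has at most $k$ nonzero off-diagonal entries per row and column. For $n$ observations, Wang et al. (2020) proved the rate $(k^3\log p/n)^{1/2}$ under sure screening. Under weaker conditions we lower it to $[k\{k+\log(ek)\log p\}/n]^{1/2}$, and we show that this is the exact worst-case rate of the estimator. If the Cholesky regressions have conditionally centered errors, the rate becomes $\{(k+\log p)/n\}^{1/2}$, which is minimax optimal. We also give a polynomial time selection rule with which RCV attains the minimax rate $k(\log p/n)^{1/2}$ without any screening assumption. None of the upper bounds requires normality or a banded structure.

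*JEL classification:* C13, C51

*Keywords:* Cholesky decomposition; Minimax rate; Precision matrix; Refitted cross validation; Spectral norm

## 1. Introduction

The precision matrix enters portfolio weights, discriminant rules and graphical models, and it cannot be estimated without structure when the dimension $p$ exceeds the sample size $n$. The modified Cholesky decomposition turns its estimation into a sequence of regressions (Pourahmadi, 1999; Huang et al., 2006). Bickel and Levina (2008) banded these regressions. For bandwidth $k$, Gaussian data and $p\ge n$, Lee and Lee (2021) bounded the stochastic error in spectral norm by $k^{3/4}\{(k+\log p)/n\}^{1/2}$. Hu and Negahban (2017) and Liu and Ren (2020) reached $\{(k+\log p)/n\}^{1/2}$ by inverting local blocks of the sample covariance matrix, a device that relies on the band.

Less is known when the nonzero entries have arbitrary positions. Verzelen (2010) studied Kullback and Frobenius losses. For Gaussian data with sufficiently strong signals, Cao et al. (2019) obtained the spectral rate $k^2(\log p/n)^{1/2}$, and Lee et al. (2019) obtained $k^{3/4}\{(k+\log p)/n\}^{1/2}$. If the precision matrix itself has $d$ nonzero entries per row, the optimal rate is $d(\log p/n)^{1/2}$ (Ren et al., 2015; Cai et al., 2016), and $d/\sqrt n+(\log p/n)^{1/2}$ is possible in favorable cases (Wang et al., 2016). However, a factor with $k$ entries per row and column may give $d$ of order $k^2$. Building on Fan et al. (2012), Wang et al. (2020) proposed an RCV estimator that needs neither normality nor banding. Assuming that the selected models contain the true ones, their Theorem 1 states that

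$$\|\widehat\Omega-\Omega\|=O_P\Big(\sqrt{k^3\log p/n}\Big).\tag{1.1}$$

In this paper, we replace (1.1) by the exact worst-case rate of the same estimator. We then show that, with conditionally centered errors, RCV attains for every sparsity pattern the rate previously obtained for bands. The reason is that the rows of the estimation error form a martingale difference sequence in the order of the variables. Our bound also allows relevant variables to be missed, which lets us remove the screening assumption.

Section 2 gives the procedure and the upper bounds, Section 3 the lower bounds, and Section 4 a remaining question. All proofs are in the Appendix.

## 2. RCV estimation of a precision matrix

Let $\mathbf x=(X_1,\dots,X_p)^T$, $p\ge2$, have mean zero, covariance matrix $\Sigma$ and precision matrix $\Omega=\Sigma^{-1}$. Write $\Omega=\mathbf L^T\mathbf D^{-1}\mathbf L$, where $\mathbf D=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)$ and $\mathbf L$ is unit lower triangular with entries $-\beta_{tj}$ for $j<t$. Then

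$$X_t=\sum_{j<t}\beta_{tj}X_j+\varepsilon_t,\tag{2.1}$$

where $\varepsilon_t$ has variance $\sigma_t^2$ and is uncorrelated with $X_1,\dots,X_{t-1}$. Put $S_t^*=\{j<t:\beta_{tj}\ne0\}$.

A family of sets $S_t\subseteq\{1,\dots,t-1\}$, $t\le p$, is a *$k$-pattern* if each set has at most $k$ elements and each index belongs to at most $k$ sets. Its *omitted signal* is $\max_t(\sum_{j\notin S_t}\beta_{tj}^2)^{1/2}$.

### 2.1. The refitted estimator

We recall the estimator of Wang et al. (2020). Split $n=2m$ independent copies of $\mathbf x$ into two halves. For $\nu=1,2$, use half $\nu$ to select sets $\mathcal D_{\nu,t}\subseteq\{1,\dots,t-1\}$. On the other half, regress $X_t$ on the variables in $\mathcal D_{\nu,t}$ by least squares. The negated coefficients fill row $t$ of a unit lower triangular matrix $\widehat{\mathbf L}^{(\nu)}$. The residual sum of squares divided by $m-|\mathcal D_{\nu,t}|$ is entry $t$ of a diagonal matrix $\widehat{\mathbf D}^{(\nu)}$. Set

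$$\widehat{\mathbf L}=\frac{\widehat{\mathbf L}^{(1)}+\widehat{\mathbf L}^{(2)}}2,\qquad \widehat{\mathbf D}=\frac{\widehat{\mathbf D}^{(1)}+\widehat{\mathbf D}^{(2)}}2,\qquad \widehat\Omega=\widehat{\mathbf L}^T\widehat{\mathbf D}^{-1}\widehat{\mathbf L}.\tag{2.2}$$

If a required inverse does not exist, $\widehat\Omega$ is defined arbitrarily.

### 2.2. A selection rule

Selecting each row separately does not control how often a column is used. The following rule does, and it requires no knowledge of $k$. On the selection half, compute for each $t$ the LASSO estimate

$$\widetilde{\boldsymbol\beta}_t\in\arg\min_{\mathbf a}\ \frac1{2m}\sum_{i=1}^m\Big(X_{it}-\sum_{j<t}a_jX_{ij}\Big)^2+\lambda\|\mathbf a\|_1.$$

Then minimize $\kappa$ over $\kappa\ge0$ and $w_{tj}\in[0,1]$, $j<t$, subject to

$$\max_t\sum_jw_{tj}\le\kappa,\qquad \max_j\sum_tw_{tj}\le\kappa,\qquad \max_t\sum_j(1-w_{tj})\widetilde\beta_{tj}^2\le\kappa\lambda^2.\tag{2.3}$$

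This is a linear program. The selected sets are $\mathcal D_{\nu,t}=\{j:w_{tj}\ge1/2\}$.

### 2.3. Asymptotic properties

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The following conditions are used.

- **(C1)** $E\exp(X_t^2/K^2)\le2$ and $E\exp(\varepsilon_t^2/K^2)\le2$ for all $t$.
- **(C2)** The eigenvalues of $\Omega$ lie in $[1/M,M]$.
- **(C3)** $(S_t^*)$ is a $k$-pattern, where $k\ge1$.
- **(C4)** $E(\varepsilon_t\mid X_1,\dots,X_{t-1})=0$ for all $t$.

Conditions (C1) and (C2) are equivalent to (A1) and (A3) of Wang et al. (2020), and (C3) follows from their screening assumption. Their condition (A2) on sparse sample eigenvalues is not needed. Condition (C4) is imposed only where stated. It holds for Gaussian data and for independent errors, and it permits conditional heteroskedasticity.

Fix $\delta\in(0,1/2]$, put $\ell=\log(p/\delta)$, and define

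$$r_1=\sqrt{\frac{k\{k+\ell\log(ek)\}}n},\qquad r_2=\sqrt{\frac{k+\ell}n}+\frac{k\ell}n.$$

Let $\mathcal A(k,b)$ be the event that both selected families are $k$-patterns with omitted signal at most $b$. Unless otherwise stated, $c$ and $C$ are sufficiently small and sufficiently large positive constants depending only on $K$ and $M$.

**Theorem 1.** *Assume (C1)–(C3) and $k\ell\log(ek)\le cn$. Let $r=r_1$, or let $r=r_2$ if (C4) also holds. For any selection rule and any $b\ge0$ with $r+\sqrt k\,b\le c$,*

$$P\Big\{\|\widehat\Omega-\Omega\|\le C\big(r+\sqrt k\,b\big)\Big\}\ge P\{\mathcal A(k,b)\}-\delta.$$

In the setting of (1.1), $P\{\mathcal A(k,0)\}=1$ and $k^2\log p=o(n)$. Theorem 1 then gives

$$\|\widehat\Omega-\Omega\|=O_P\bigg(\frac k{\sqrt n}+\sqrt{\frac{k\log(ek)\log p}n}\bigg),\tag{2.4}$$

and under (C4) it gives

$$\|\widehat\Omega-\Omega\|=O_P\bigg(\sqrt{\frac{k+\log p}n}\bigg).\tag{2.5}$$

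The squared ratio of (2.4) to (1.1) is of order $1/(k\log p)+\log(ek)/k^2$, which vanishes whenever $k\to\infty$. Rate (2.5) removes the factor $k^{3/4}$ from the Gaussian rate of Lee et al. (2019), whose consistent selection method may be used in the first stage.

For $p$ polynomial in $n$, (1.1) gives consistency only for $k$ below $n^{1/3}$. Theorem 1 allows $k=o(n^{1/2})$, and $k=o(n/\log^2n)$ under (C4).

The next result assumes nothing about the outcome of selection.

**Theorem 2.** *Assume (C1)–(C3) and use rule (2.3) with $\lambda=A\sqrt{\ell/n}$, where $A$ exceeds a constant depending only on $K$. Let $c$ and $C$ also depend on $A$. If $k^2\ell\le cn$, then with probability at least $1-2\delta$,*

$$\|\widehat\Omega-\Omega\|\le Ck\sqrt{\ell/n}.$$

*If moreover every nonzero $|\beta_{tj}|$ exceeds $15M\sqrt k\,\lambda$, the bound improves to $Cr_1$, and to $C\sqrt{(k+\ell)/n}$ under (C4).*

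Thus (1.1) can be improved by the factor $\sqrt k$ even when the signals are too weak for sure screening.

## 3. Optimality studies

In this section $p\ge3k^3$, and $\mathcal P$ is the class of laws satisfying (C1)–(C3) with $K=4$ and $M=3$. A law is *banded* if $\beta_{tj}=0$ for $t-j>k$. For banded laws, selecting the band achieves sure screening with a $k$-pattern. The letter $c_0$ denotes a small positive absolute constant.

### 3.1. Minimax lower bounds

**Theorem 3.** *For every estimator $\check\Omega$,*

$$\sup_{P\in\mathcal Q}P\big\{\|\check\Omega-\Omega\|\ge c_0\min(1,\rho)\big\}\ge1/7$$

*in each of the following cases:*

*(a) $\mathcal Q$ consists of the banded laws in $\mathcal P$, and $\rho^2=k\log(ek)\log p/n$;*

*(b) $\mathcal Q$ consists of the banded Gaussian laws in $\mathcal P$, and $\rho^2=(k+\log p)/n$;*

*(c) $\mathcal Q$ consists of the Gaussian laws in $\mathcal P$, and $\rho^2=k^2\log p/n$.*

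By (a), no estimator avoids the second term in (2.4), including its factor $\log(ek)$. Hence (2.4) is minimax optimal when $k\le\log(ek)\log p$. Parts (b) and (c) show that (2.5) and the first bound of Theorem 2 are minimax optimal. Part (b) is a standard type of bound, included for completeness. Part (c) adapts the method of Cai and Zhou (2012) to Cholesky factors.

### 3.2. A worst case for refitting

It remains to show that RCV can incur the first term in (2.4).

**Example 3.1.** Let $k\ge4$ and let $q$ be the power of two with $k/4<q\le k/2$. Let $\mathbf H$ be the Sylvester–Hadamard matrix of order $q$. It is symmetric with entries $\pm1$, its first column consists of ones, and $\mathbf H^2=q\mathbf I$. Take $\boldsymbol\eta\sim N(0,\mathbf I_q)$, uniform signs $\xi,\xi'$, and a uniform index $J\in\{1,\dots,q\}$, all independent. With $\mathbf e_j$ the $j$th coordinate vector, put

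$$\mathbf v=q^{-1/2}\mathbf H\boldsymbol\eta+\xi\mathbf H\mathbf e_J,\qquad \mathbf y=\xi'\mathbf H\mathbf e_J.$$

Let $\mathbf x$ consist of $\boldsymbol\eta,\mathbf v,\mathbf y$, in this order, followed by independent standard normal variables. For $v_t$, select all of $\boldsymbol\eta$. For $y_t$, select all of $\mathbf v$ and those $\eta_j$ with $H_{tj}=1$. Select nothing for the other variables.

**Theorem 4.** *The law in Example 3.1 belongs to $\mathcal P$, and the selected family is a $k$-pattern with no omitted signal. If both halves use this family and $k^2\le c_0n$, then*

$$P\big\{\|\widehat\Omega-\Omega\|\ge c_0k/\sqrt n\big\}\ge c_0.$$

For $k<4$ the first term in (2.4) is dominated by the second. Theorems 3(a) and 4 therefore show that (2.4) is the exact worst-case order of the RCV error under (C1)–(C3) and sure screening.

## 4. Discussions

The accuracy of RCV depends on whether the support can be covered and on whether (2.1) describes conditional means. We have obtained the minimax rate for an unknown support, and for a covered support under (C4).

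For a covered support without (C4), we have the exact rate of RCV, but we have proved it minimax only when $k=O(\log(ek)\log p)$. Theorem 4 concerns RCV alone. Whether another estimator can reduce the term $k/\sqrt n$ for all patterns is left open. As in Wang et al. (2020), the order of the variables is taken as given.

## Appendix

Put $h=\log(ek)$, so that $1\le h\le k$, and note that $e^\ell\ge4$. Each row of $\mathbf L$ has norm at least one, and $\sigma_t^2\le\mathrm{var}(X_t)$. Hence (C2) gives the first bound below, and the others follow from $\mathbf L^T\mathbf L\preceq M\Omega$ and $\mathbf L^{-1}\mathbf L^{-T}\preceq M\Sigma$:

$$1/M\le\sigma_t^2\le M,\qquad\|\mathbf L\|\le M,\qquad\|\mathbf L^{-1}\|\le M.\tag{A.1}$$

Let $\mathbb E_m$ denote an average over $m$ independent copies. We use the following published inequalities, in which $C$ is absolute and $x>0$.

**(F1)** (Bernstein; Pinelis, 1994.) If a random vector satisfies $E\|Y\|^j\le j!\,s^2B^{j-2}$ for all integers $j\ge2$, then $\|\mathbb E_mY-EY\|\le C(s\sqrt{x/m}+Bx/m)$ with probability at least $1-2e^{-x}$.

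**(F2)** (Talagrand; Bousquet, 2002.) If $\|Y\|\le B$ and $E(\mathbf a^TY)^2\le s^2$ for all unit $\mathbf a$, then with probability at least $1-e^{-x}$,
$$\|\mathbb E_mY-EY\|\le C\big\{(E\|Y\|^2/m)^{1/2}+s\sqrt{x/m}+Bx/m\big\}.$$

**(F3)** (Tropp, 2012.) Let $Y$ be a random positive semidefinite $d\times d$ matrix with $\|Y\|\le B$. If $EY\succeq\mu\mathbf I$, then $P\{\lambda_{\min}(\mathbb E_mY)\le\mu/2\}\le de^{-m\mu/(8B)}$. For every $\vartheta>0$, $P(\|\mathbb E_mY\|\ge x)\le d(e^{-\vartheta x}\|Ee^{\vartheta Y}\|)^m$.

**(F4)** (Talagrand's comparison; Vershynin, 2018, Theorems 8.5.5 and 8.6.1.) Suppose $Ee^{\langle Q,Y\rangle}\le e^{s^2\|Q\|^2}$ for all vectors $Q$. Let $\mathcal T$ be a subset of the unit ball containing $0$, and let $\Gamma$ be standard Gaussian. Then with probability at least $1-2e^{-x}$,
$$\sup_{Q\in\mathcal T}\langle Q,Y\rangle\le Cs\Big(E\sup_{Q\in\mathcal T}\langle Q,\Gamma\rangle+\sqrt x\Big).$$

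**(F5)** (Bandeira and van Handel, 2016.) A $p\times p$ matrix with independent standard normal entries on a $k$-pattern and zeros elsewhere has expected spectral norm at most $C(\sqrt k+\sqrt{\log p})$.

For the two lemmas, fix a nonrandom $k$-pattern $(S_t)$ with omitted signal at most $b$. Let $\mathbf z_t=(X_j)_{j\in S_t}$ and $R_t=\sum_{j\notin S_t}\beta_{tj}X_j$. Statements about $\mathbf z_t$ are void when $S_t$ is empty. Define

$$\tau_t^2=1+\log E\big(e^{\varepsilon_t^2/K^2}\mid X_1,\dots,X_{t-1}\big),$$
$$V_t=\max\Big\{\tau_t^2,\ \frac1{2kK^2}\sum_{j\in S_t\cup S_t^*}X_j^2\Big\},\qquad U_t=\max\{V_t,\varepsilon_t^2/K^2\}.$$

Note that $V_t$ depends only on $X_1,\dots,X_{t-1}$. By (C1) and Jensen's inequality, $Ee^{U_t}\le2e+2+2\le10$. Take $u=C_1h$ with $C_1=C_1(K,M)$ large. Since $U_t^j1(U_t>u)\le2^jj!\,e^{U_t-u/2}$,

$$E\{U_t^j1(U_t>u)\}\le2^jj!\,k^{-2}\min\{1,(8MK^2)^{-1}\},\qquad j\ge1.\tag{A.2}$$

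Finally, put

$$\mathbf G_t=\mathbb E_m\mathbf z_t\mathbf z_t^T,\qquad \mathbf g_t=\mathbb E_m\varepsilon_t\mathbf z_t,$$
$$\mathbf W_t=\mathbb E_m\tau_t^2\mathbf z_t\mathbf z_t^T1(V_t\le u),\qquad \mathbf g_t'=\mathbb E_m\varepsilon_t\mathbf z_t1(V_t\le u).$$

**Lemma A.1.** *Assume (C1)–(C3) and $kh\ell\le cn$. For each $t$, the following hold with probability at least $1-14e^{-4\ell}$:*

*(i) $\lambda_{\min}(\mathbf G_t)\ge1/(4M)$;*

*(ii) $\mathbb E_mR_t^2\le Cb^2$ and $|\mathbb E_m\varepsilon_t^2-\sigma_t^2|\le C\sqrt{\ell/n}$;*

*(iii) $\|\mathbf g_t\|\le C\sqrt{(k+h\ell)/n}$;*

*(iv) under (C4), $\|\mathbf g_t-\mathbf g_t'\|\le C\{\sqrt{\ell/(kn)}+\sqrt k\,\ell/n\}$ and $\|\mathbf W_t\|\le C_2$, where $C_2=C_2(K,M)$.*

**Proof.** We drop the subscript $t$ and use (F1) and (F2) with $x=4\ell$. There are seven probability bounds below, each failing with probability at most $2e^{-4\ell}$.

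(i) Since $\|\mathbf z\|^2\le2kK^2U$, (A.2) gives $E\|\mathbf z\|^21(U>u)\le1/(2M)$. Thus $Y=\mathbf z\mathbf z^T1(U\le u)$ satisfies $EY\succeq\mathbf I/(2M)$ and $\|Y\|\le Ckh$. As $\mathbf G\succeq\mathbb E_mY$, (F3) bounds the failure probability by $p\exp\{-n/(Ckh)\}\le e^{-4\ell}$.

(ii) The second claim follows from (C1) and (F1). The first is trivial if $b=0$. Otherwise $Y=R^2/b^2$ satisfies $EY\le M$ and $Y\le2kK^2U$. For $j\ge2$, (A.2) gives

$$EY^j\le M(2kK^2u)^{j-1}+(4kK^2)^jj!\,k^{-2}\le j!\,(Ckh)^{j-1}.$$

By (F1) with $s^2=B=Ckh$, we have $\mathbb E_mY\le C$.

(iii) Let $Y=\varepsilon\mathbf z$. Then $EY=0$ and $\|Y\|\le K^2\sqrt{2k}\,U$. For any event $F\subseteq\{U>u\}$ and $j\ge2$, (A.2) gives $E\|Y1_F\|^j\le Ck^{-1}j!\,(C\sqrt k)^{j-2}$. By (F1),

$$\|(\mathbb E_m-E)Y1_F\|\le C\big\{\sqrt{\ell/(kn)}+\sqrt k\,\ell/n\big\}.\tag{A.3}$$

The vector $Y'=Y1(U\le u)$ satisfies $\|Y'\|\le C\sqrt k\,h$ and $E\|Y'\|^2\le Ck$. Also $E(\mathbf a^TY')^2\le K^2uM$ for unit $\mathbf a$. By (F2),

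$$\|(\mathbb E_m-E)Y'\|\le C\big\{\sqrt{k/n}+\sqrt{h\ell/n}+\sqrt k\,h\ell/n\big\}.$$

Add (A.3) with $F=\{U>u\}$, and use $\sqrt k\,h\ell/n\le\sqrt{h\ell/n}$.

(iv) Under (C4), $E\varepsilon\mathbf z1(V>u)=0$. The first claim is therefore (A.3) with $F=\{V>u\}$.

For unit $\mathbf a$, (A.1) gives $\mathbf a^T\mathbf z=\sum_s\alpha_s\varepsilon_s$ with $\sum_s\alpha_s^2\le M^2$. This is a sum of martingale differences, so the inequality of Burkholder (1973) yields

$$E(\mathbf a^T\mathbf z)^4\le CE\Big(\sum_s\alpha_s^2\varepsilon_s^2\Big)^2\le C.$$

Now let $Y=\tau^2\mathbf z\mathbf z^T1(V\le u)$. Since $EU^{2j}\le10(2j)!\le10\cdot4^j(j!)^2$, the Cauchy–Schwarz inequality gives, for $j\ge1$,

$$\mathbf a^T(EY^j)\mathbf a\le(2kK^2u)^{j-1}E\{U^j(\mathbf a^T\mathbf z)^2\}\le C_3\,j!\,(4kK^2u)^{j-1}.$$

With $\vartheta=1/(8kK^2u)$, summing the exponential series gives $\|Ee^{\vartheta Y}\|\le1+2C_3\vartheta$. By (F3), $P(\|\mathbf W\|\ge2C_3+1)\le pe^{-m\vartheta}\le e^{-4\ell}$. ∎

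**Lemma A.2.** *Under the conditions of Lemma A.1, let $r$ be as in Theorem 1. Let $\Delta$ be the $p\times p$ matrix whose row $t$ equals $\mathbf G_t^{-1}\mathbf g_t$ on $S_t$ and zero elsewhere. With probability at least $1-\delta/2$, the conclusions of Lemma A.1 hold for all $t$ and $\|\Delta\|\le Cr$.*

**Proof.** Suppose a matrix $\mathbf B$ with rows $\mathbf B_t$ has at most $k$ nonzero entries per column. Then $\|\mathbf B\mathbf a\|^2\le\sum_t\|\mathbf B_t\|^2\sum_{j:B_{tj}\ne0}a_j^2$, so

$$\|\mathbf B\|\le\sqrt k\,\max_t\|\mathbf B_t\|.\tag{A.4}$$

With (i) and (iii), this gives $\|\Delta\|\le Cr_1$.

Now assume (C4). Let $\mathcal F_t$ be generated by the first $t$ variables of all $m$ observations. The event

$$F_t=\{\lambda_{\min}(\mathbf G_t)\ge1/(4M),\ \|\mathbf W_t\|\le C_2\}$$

belongs to $\mathcal F_{t-1}$. Let row $t$ of $\Delta'$ be $\mathbf G_t^{-1}\mathbf g_t'$, placed on $S_t$, if $F_t$ occurs, and zero otherwise. This row is $\mathcal F_t$-measurable.

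By Jensen's inequality, $E\{e^{\varepsilon_t^2/(K^2\tau_t^2)}\mid X_1,\dots,X_{t-1}\}\le e$. With (C4), this implies

$$E(e^{s\varepsilon_t}\mid X_1,\dots,X_{t-1})\le e^{Cs^2\tau_t^2}\quad\text{for all real }s$$

(Vershynin, 2018, Proposition 2.5.2). Given $\mathcal F_{t-1}$, the $m$ copies of $\varepsilon_t$ are independent, and the copies of $\mathbf z_t$, $\tau_t$ and $V_t$ are fixed. Hence, on $F_t$,

$$E\{\exp(\mathbf a^T\mathbf G_t^{-1}\mathbf g_t')\mid\mathcal F_{t-1}\}\le\exp\big(C\mathbf a^T\mathbf G_t^{-1}\mathbf W_t\mathbf G_t^{-1}\mathbf a/m\big)\le\exp(C\|\mathbf a\|^2/n).$$

Conditioning successively for $t=p,\dots,1$ gives

$$Ee^{\langle Q,\Delta'\rangle}\le\exp(C\|Q\|_F^2/n)\quad\text{for every matrix }Q.$$

Let $\mathcal T$ consist of the matrices $\mathbf a_1\mathbf a_2^T$ with $\|\mathbf a_1\|,\|\mathbf a_2\|\le1$, with the entries outside the pattern set to zero. It contains $0$ and lies in the Frobenius unit ball, and $\|\Delta'\|=\sup_{\mathcal T}\langle Q,\Delta'\rangle$. By (F4) and (F5), $\|\Delta'\|\le C\sqrt{(k+\ell)/n}$ with probability at least $1-2e^{-4\ell}$.

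When Lemma A.1 holds for all $t$, every $F_t$ occurs, and (iv) and (A.4) give $\|\Delta-\Delta'\|\le C(\sqrt{\ell/n}+k\ell/n)$. Thus $\|\Delta\|\le Cr_2$. In either case the total failure probability is at most $16pe^{-4\ell}\le\delta/2$. ∎

**Proof of Theorem 1.** Condition on half $\nu$, and suppose that $S_t=\mathcal D_{\nu,t}$ is a $k$-pattern with omitted signal at most $b$. The other half is independent of it, so Lemma A.2 applies. We work on the event of that lemma.

The error in the coefficients of regression $t$ equals $\mathbf G_t^{-1}\mathbf g_t+\mathbf G_t^{-1}\mathbb E_m\mathbf z_tR_t$ on $S_t$, and $-\beta_{tj}$ at $j\notin S_t$. Since least squares is a projection,

$$\|\mathbf G_t^{-1}\mathbb E_m\mathbf z_tR_t\|^2\le4M\,\mathbb E_mR_t^2\le Cb^2.$$

Hence $\mathbf L-\widehat{\mathbf L}^{(\nu)}-\Delta$ has rows of norm at most $Cb$ and at most $2k$ nonzero entries per column. By (A.4),

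$$\|\widehat{\mathbf L}^{(\nu)}-\mathbf L\|\le C(r+\sqrt k\,b).\tag{A.5}$$

The residual vector of regression $t$ is the sum of the residuals of $\varepsilon_t$ and of $R_t$ on $\mathbf z_t$. The first has mean square $\mathbb E_m\varepsilon_t^2-\mathbf g_t^T\mathbf G_t^{-1}\mathbf g_t$, and the second has mean square at most $Cb^2$. Dividing by $m-|S_t|$ instead of $m$ changes the estimate by at most $Ck/n$. Therefore

$$\|\widehat{\mathbf D}^{(\nu)}-\mathbf D\|\le C\big\{\sqrt{\ell/n}+(k+h\ell)/n+b\big\}\le C(r+b),\tag{A.6}$$

where we used $(k+h\ell)/n\le\min(r_1^2,2r_2)$.

With probability at least $P\{\mathcal A(k,b)\}-\delta$, (A.5) and (A.6) hold for both halves, and hence for the averages in (2.2). For small $c$, (A.1) then gives $\|\widehat{\mathbf L}\|\le2M$ and $\|\widehat{\mathbf D}^{-1}\|\le2M$. The theorem follows from

$$\widehat\Omega-\Omega=(\widehat{\mathbf L}-\mathbf L)^T\widehat{\mathbf D}^{-1}\widehat{\mathbf L}+\mathbf L^T\widehat{\mathbf D}^{-1}(\mathbf D-\widehat{\mathbf D})\mathbf D^{-1}\widehat{\mathbf L}+\mathbf L^T\mathbf D^{-1}(\widehat{\mathbf L}-\mathbf L).\qquad∎$$

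**Proof of Theorem 2.** Let $\widehat\Sigma=\mathbb E_m\mathbf x\mathbf x^T$. By (F1) and a union bound, with probability at least $1-4p^2e^{-4\ell}\ge1-\delta$, both halves satisfy

$$\max_{j,t}|\widehat\Sigma_{jt}-\Sigma_{jt}|\le\lambda/2,\qquad\max_{j<t}|\mathbb E_mX_j\varepsilon_t|\le\lambda/2.$$

On this event we use the usual LASSO argument (Bickel et al., 2009). For $\mathbf d=\widetilde{\boldsymbol\beta}_t-\boldsymbol\beta_t$ and $S=S_t^*$, optimality of $\widetilde{\boldsymbol\beta}_t$ gives

$$\mathbf d^T\widehat\Sigma\mathbf d\le3\lambda\|\mathbf d_S\|_1-\lambda\|\mathbf d_{S^c}\|_1.$$

Thus $\|\mathbf d\|_1\le4\sqrt k\|\mathbf d\|$, and so $\mathbf d^T\widehat\Sigma\mathbf d\ge(1/M-8k\lambda)\|\mathbf d\|^2\ge\|\mathbf d\|^2/(2M)$. It follows that $\|\mathbf d\|\le6M\sqrt k\,\lambda$.

Consequently $w_{tj}=1(j\in S_t^*)$ and $\kappa=36M^2k$ are feasible in (2.3), so the optimal $\kappa$ is at most $36M^2k$. Rounding at $1/2$ selects at most $2\kappa$ entries per row and column, and $\sum_{j\notin\mathcal D_{\nu,t}}\widetilde\beta_{tj}^2\le2\kappa\lambda^2$. The omitted signal is therefore at most

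$$6M\sqrt k\,\lambda+\sqrt{2\kappa}\,\lambda\le15M\sqrt k\,\lambda.$$

Apply Theorem 1 with $\lceil72M^2k\rceil$ in place of $k$ and $b=15M\sqrt k\,\lambda$. Since $r_1\le Ck\sqrt{\ell/n}$, the first claim follows. Under the signal condition, no nonzero coefficient can be omitted, so we may take $b=0$. Finally, $k\ell/n\le\sqrt{\ell/n}$ because $k^2\ell\le n$. ∎

**Proof of Theorem 3.** If two distributions have $\chi^2$ divergence at most 1, their total variation distance is at most $1/2$. The two error probabilities of any test then sum to at least $1/2$. Apply this to a null law and a mixture of laws whose precision matrices are all at distance at least $2\epsilon$ from the null one. Every estimator then errs by at least $\epsilon$, with probability at least $1/4$, under one of these laws.

We also use a Gaussian integral. If $f_0,f_1,f_2$ are centered normal densities with covariance matrices $\mathbf I$, $\mathbf I+\Delta_1$, $\mathbf I+\Delta_2$, where $\|\Delta_i\|\le1/2$, then

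$$\int f_1f_2/f_0=\det(\mathbf I-\Delta_1\Delta_2)^{-1/2}.\tag{A.7}$$

In (a) and (b), take $N=\lfloor p/q\rfloor$ independent consecutive blocks of size $q=k+1$. The laws are then banded, and $\log(1+N)\ge(\log p)/3$. In all three parts, leftover coordinates are independent standard normal.

(a) Let a block equal $\pm\sqrt h\,\mathbf 1$, with a uniform sign, with probability $\pi$, and let it be $N(0,\mathbf I_q)$ otherwise. Here $\pi\in[\pi_0,2\pi_0]$ and $\pi_0=1/(4qh)$. The covariance matrix $(1-\pi)\mathbf I+\pi h\mathbf 1\mathbf 1^T$ has eigenvalues in $[3/4,3/2]$, and

$$Ee^{X_j^2/4}\le\sqrt2+2\pi_0e^{h/4}\le2.$$

The coefficients of coordinate $t$ of a block on its predecessors all equal $\pi h/\{1-\pi+(t-1)\pi h\}$, so their sum is at most one. Convexity gives $Ee^{\varepsilon_t^2/16}\le2$. These laws therefore belong to $\mathcal P$.

Under the null, all blocks have $\pi=\pi_0$. Under the alternative, one uniformly chosen block has $\pi=(1+\theta)\pi_0$, where $0<\theta\le1$. Its top eigenvalue moves by $\theta\pi_0(qh-1)\ge\theta/8$, so $\Omega$ moves by at least $\theta/18$. The two components of a block are mutually singular, and different blocks are independent. Hence

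$$\chi^2=\frac1N\Big[\Big(1+\frac{\theta^2\pi_0}{1-\pi_0}\Big)^n-1\Big]\le\frac{e^{2n\theta^2\pi_0}-1}N.$$

This is at most 1 for $\theta^2=\min\{1,2qh\log(1+N)/n\}$, which proves (a).

(b) We use a random spike, as in Berthet and Rigollet (2013). Compare $\Sigma=\mathbf I$ with $\Sigma=\mathbf I+\theta\mathbf a\mathbf a^T$, where $\theta\le1/2$. The vector $\mathbf a$ has independent entries $\pm q^{-1/2}$ on a uniformly chosen block and vanishes elsewhere. These laws belong to $\mathcal P$, and $\Omega$ moves by at least $2\theta/3$. If $T$ is a sum of $q$ independent uniform signs, (A.7) gives

$$\chi^2\le N^{-1}\{E\exp(n\theta^2T^2/q^2)-1\}.$$

This is at most 1 if $n\theta^2\le\log(1+N)$. It is also at most 1 if $n\theta^2\le q/4$, because $Ee^{T^2/(4q)}\le\sqrt2$. Take $\theta^2=\min[1/4,\max\{q/4,\log(1+N)\}/n]$.

(c) Now let $N=\lfloor p/3\rfloor\ge k^3$. Draw $(T_1,\dots,T_N)$ uniformly among the sequences of $k$-subsets of $\{1,\dots,2N\}$ that use no index more than $k$ times. Independently, draw $\theta_1,\dots,\theta_N$ as fair bits. With independent standard normal variables $\eta_j$ and $\eta_t'$, put

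$$y_t=\theta_ta\sum_{j\in T_t}\eta_j+(1-\theta_tka^2)^{1/2}\eta_t',\qquad a^2=\min\Big\{\frac1{4k^2},\ \frac1{2n}\log\Big(1+\frac N{2k^2}\Big)\Big\}.$$

Order the variables as $\eta_1,\dots,\eta_{2N},y_1,\dots,y_N$. All have variance one. By (A.4), $\|\mathbf L^{\pm1}-\mathbf I\|\le ka\le1/2$, and the diagonal entries of $\mathbf D$ lie in $[3/4,1]$. So these laws belong to $\mathcal P$.

Fix $t$ and condition on $(\theta_s,T_s)$ for $s\ne t$. Fewer than $N$ indices have been used $k$ times, so $T_t$ is a uniform $k$-subset of a set with more than $N$ elements. The same count shows that admissible sequences exist. The likelihood ratio for $\theta_t=1$ against $\theta_t=0$ involves only $(\boldsymbol\eta,y_t)$.

Let $T_t'$ be a conditionally independent copy of $T_t$. By (A.7) and the comparison of sampling without and with replacement (Hoeffding, 1963, Theorem 4),

$$1+\chi^2=E(1-a^2|T_t\cap T_t'|)^{-n}\le Ee^{2na^2|T_t\cap T_t'|}\le\exp\Big\{\frac{k^2}N(e^{2na^2}-1)\Big\}\le e^{1/2}.$$

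Thus every estimator of $\theta_t$ errs with probability at least $1/4$.

The sum of the entries of $-\Omega$ in row $y_t$ and columns $\boldsymbol\eta$ is zero if $\theta_t=0$, and at least $ka$ otherwise. Estimate $\theta_t$ by comparing the corresponding sum for $-\check\Omega$ with $ka/2$, and let $f$ be the fraction of errors. Applying $\check\Omega-\Omega$ to the indicator vector of the columns $\boldsymbol\eta$ gives $\|\check\Omega-\Omega\|^2\ge(ka)^2f/8$.

Since $Ef\ge1/4$ and $f\le1$, we have $P(f\ge1/8)\ge1/7$. Finally, $N\ge k^3$ implies $\log\{1+N/(2k^2)\}\ge c_0\log p$. ∎

**Proof of Theorem 4.** The errors in (2.1) for the first $3q$ variables are $\boldsymbol\eta$, $\xi\mathbf H\mathbf e_J$ and $\mathbf y$, which jointly have identity covariance matrix. The only nonzero coefficients are those of $\mathbf v$ on $\boldsymbol\eta$. The selected family covers them and has at most $2q\le k$ entries per row and column.

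The eigenvalues of $\Sigma$ are $1$ and $(3\pm\sqrt5)/2$. Each variable and each error is bounded in absolute value by $1+|Z|$ for some standard normal $Z$, and $Ee^{(1+|Z|)^2/16}\le e^{1/8}(3/4)^{-1/2}<2$. So the law belongs to $\mathcal P$.

*The linear term.* Let $\mathbf z_t$ be the regressors selected for $y_t$, with covariance matrix $\Sigma_t$. Let $\widehat{\mathbf B}$ be the $q\times2q$ matrix of averaged refitted coefficients of $\mathbf y$. Let $\mathbf B_0$ have rows $\Sigma_t^{-1}\mathbb E_n(y_t\mathbf z_t)$, padded with zeros, where $\mathbb E_n$ averages over the whole sample.

Change coordinates orthogonally from $\mathbf v$ to

$$\widetilde{\mathbf v}=q^{-1/2}\mathbf H\mathbf v=\boldsymbol\eta+\xi\sqrt q\,\mathbf e_J.$$

Every row selects all of $\mathbf v$, so this leaves $\|\mathbf B_0\|$ unchanged. The pairs $(\eta_j,\widetilde v_j)$ are mutually uncorrelated, with variances 1 and 2 and covariance 1. The $\widetilde v_j$-coordinate of $\Sigma_t^{-1}\mathbf z_t$ is therefore $\widetilde v_j-\eta_j$ if $H_{tj}=1$, and $\widetilde v_j/2$ otherwise.

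Consequently, on the columns $\widetilde{\mathbf v}$, the sum of the rows of $\mathbf B_0$ is $\mathbb E_n\boldsymbol\psi$, where

$$\psi_j=\xi'\sum_tH_{tJ}\Big\{\frac{1+H_{tj}}2(\widetilde v_j-\eta_j)+\frac{1-H_{tj}}4\widetilde v_j\Big\}.$$

Since $\sum_tH_{tJ}=q1(J=1)$ and $\sum_tH_{tJ}H_{tj}=q1(J=j)$,

$$\boldsymbol\psi=\frac{\xi'q}4\Big\{1(J=1)\big(\boldsymbol\eta+3\xi\sqrt q\,\mathbf e_1\big)+\big(\xi\sqrt q-\eta_J\big)\mathbf e_J\Big\}.$$

Thus $E\boldsymbol\psi=0$ and $E\|\boldsymbol\psi\|^4\le Cq^6$. Restricting to $J\ne1$ gives $E\|\boldsymbol\psi\|^2\ge q^3/32$. Hence

$$E\|\mathbb E_n\boldsymbol\psi\|^2\ge\frac{q^3}{32n},\qquad E\|\mathbb E_n\boldsymbol\psi\|^4\le\frac{E\|\boldsymbol\psi\|^4}{n^3}+\frac{3(E\|\boldsymbol\psi\|^2)^2}{n^2}\le\frac{Cq^6}{n^2}.$$

By the Paley–Zygmund inequality, with probability at least an absolute constant $c_1>0$,

$$\|\mathbf B_0\|\ge q^{-1/2}\|\mathbb E_n\boldsymbol\psi\|\ge q/(8\sqrt n).\tag{A.8}$$

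*The remainder.* For one half, let $\zeta$ be the Frobenius norm of $\widehat\Sigma-\Sigma$ on the first $3q$ variables. Then $E\zeta^2\le Cq^2/n$. By Markov's inequality, both halves satisfy $\zeta^2\le C'q^2/n\le1/36$ with probability at least $1-c_1/2$, provided $c_0$ is small.

On this event the Gram matrices of the regressions of $\mathbf y$ satisfy $\|\mathbf G_t^{-1}-\Sigma_t^{-1}\|\le18\zeta$. Also $\sum_t\|\mathbb E_my_t\mathbf z_t\|^2\le\zeta^2$. Averaging the halves gives $\|\widehat{\mathbf B}-\mathbf B_0\|_F\le18C'q^2/n$. With (A.8), and for small $c_0$, we obtain $\|\widehat{\mathbf B}\|\ge q/(16\sqrt n)$ with probability at least $c_1/2$.

*The precision matrix.* No coordinate of $\mathbf y$ is used as a regressor. The block of $\widehat\Omega-\Omega$ with rows $\mathbf y$ and columns $(\boldsymbol\eta,\mathbf v)$ is therefore $-\widehat{\mathbf D}_y^{-1}\widehat{\mathbf B}$, where $\widehat{\mathbf D}_y$ is the corresponding diagonal block of $\widehat{\mathbf D}$. Because $y_t^2=1$, its entries are at most $m/(m-2q)\le2$. Hence

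$$\|\widehat\Omega-\Omega\|\ge\|\widehat{\mathbf B}\|/2\ge k/(128\sqrt n)$$

with probability at least $c_1/2$. ∎
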